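\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumerate,fullpage,parskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ov}{\overline}
\newcommand{\un}{\underline}
\newcommand{\F}{\mathcal{F}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\begin{center}
{\bf\Large The exact dimension-free stability threshold for Cohen-Grossberg networks with rate-bounded delays}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We find the best constant, uniform in the number of neurons, in the dominance criterion for the global exponential stability of non-autonomous Cohen-Grossberg networks. We assume that the bounds of each amplification function have ratio at most $\kappa>1$, that the discrete delays are bounded and have derivative at most $\mu\in(0,1)$, and that the distributed delays have an exponential moment. Let $\rho$ be the spectral radius of the matrix of Lipschitz constants divided by dissipation rates, both taken uniformly in time. The network is globally exponentially stable if $\rho\,\Gamma<1$, where
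$$\Gamma=\min_{p\ge1}\left(\frac{K(\kappa,p)}{1-\mu}\right)^{1/p}$$
and $K$ is the generalized Kantorovich constant. This is strictly weaker than the known condition $\rho\kappa<1$. Conversely, for every $\rho\in(1/\Gamma,1)$, every continuous amplification function with ratio $\kappa$, and every sufficiently large number of neurons, we construct a periodic ring network with three periodic solutions. In particular, the amplification-free condition $\rho<1-\mu$ is optimal exactly when $1/(1-\mu)$ does not exceed the Specht ratio of $\kappa$.
\end{abstract}

\noindent{\it\textbf{Mathematics Subject Classification 2020}}: 34K20, 34K13, 26D15, 92B20.

\section{Introduction}

A neural network driven by a periodic signal should respond in a way that does not depend on its initial state. This is usually guaranteed by asking the dissipation in each neuron to dominate the delayed connections. The amount of dominance required limits the admissible connection strengths, so it is useful to know how much is really needed.

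A forced and delayed version of the model of Cohen and Grossberg \cite{CG} is
\begin{equation}\label{intro}
x_i'(t)=a_i(x_i(t))\Big[-\beta_ix_i(t)+\sum_{j=1}^nc_{ij}h_j\big(x_j(t-\tau_{ij}(t))\big)+I_i(t)\Big],\quad i=1,\dots,n.
\end{equation}
Here $\beta_i>0$, the activation functions $h_j$ have Lipschitz constant $1$, the delays are bounded, and the amplification functions satisfy $0<\un a_i\le a_i\le\kappa\un a_i$. Let $\rho$ be the spectral radius of $[|c_{ij}|/\beta_i]$.

For a general high-order model containing \eqref{intro}, Elmwafy, Oliveira and Silva \cite{EOS} proved that a periodic network has a periodic solution if $\rho<1$, and that it is globally exponentially stable if $\rho<1/\kappa$. The factor $\kappa$ also appears in the earlier work of Oliveira \cite{O} and in the later work \cite{EOS2}. If $\tau_{ij}'\le\mu<1$, one can use instead a Lyapunov functional of $L^1$ type, a classical tool for delayed networks (see \cite{ZC}). This gives the condition $\rho<1-\mu$, in which $\kappa$ does not appear.

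Without amplification, other norms bring no improvement. Zheng and Chen \cite{ZC} showed, for Hopfield networks with constant delays, that the usual $L^p$ criteria reduce to the $L^1$ criterion. For linear positive systems with constant coefficients and varying delays, the supremum norm gives the exact condition; see Briat \cite{B}.

The situation changes when both the amplification and the delays vary. For $\kappa>1$ and $\mu\in(0,1)$, we show that the largest threshold for $\rho$ that is valid for every number of neurons is $1/\Gamma(\kappa,\mu)$, with $\Gamma$ given by \eqref{Gamma}. Below this value all networks are globally exponentially stable. Above it, some periodic ring network has three periodic solutions, although $\rho<1$. The threshold is always larger than $1/\kappa$, and it tends to $1/\kappa$ as $\mu\to1$. It is larger than $1-\mu$ exactly when $\mu>1-1/S(\kappa)$, where $S$ is the Specht ratio. For instance, if $\kappa=3$ and $\mu=2/3$, both earlier conditions read $\rho<1/3$, while the threshold is about $0.528$. To our knowledge, neither the criterion nor the matching examples have appeared before. For a fixed number $n$ of neurons we locate the threshold only up to $O(n^{-1}\log n)$, and we do not decide the case $\rho\,\Gamma=1$.

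Section 2 contains the hypotheses and the properties of $\Gamma$. The stability criterion is proved in Section 3, and the rings are constructed in Section 4. In Section 5 we apply the results to the high-order model of \cite{EOS} and compare them with the literature. Section 6 gives two explicit examples.

\section{Preliminaries and model description}

We use the maximum norm $|\cdot|$ on $\R^n$. Inequalities between vectors are componentwise, and $\spr$ denotes the spectral radius. Let $BC$ be the space of bounded continuous functions $\phi:(-\infty,0]\to\R^n$ with the supremum norm $\|\cdot\|$. For $\epsilon>0$, let $UC^n_\epsilon$ be the space of functions $\phi$ for which $\e^{\epsilon s}\phi(s)$ is bounded and uniformly continuous on $(-\infty,0]$, with the norm $\sup_{s\le0}\e^{\epsilon s}|\phi(s)|$. We write $x_t(s)=x(t+s)$.

As in \cite{EOS}, we study the system
\begin{equation}\label{sys}
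x_i'(t)=a_i(t,x_i(t))\big[-b_i(t,x_i(t))+f_i(t,x_t)\big],\quad t\ge0,\ i=1,\dots,n,
\end{equation}
where $a_i,b_i$ are continuous on $[0,\infty)\times\R$ and $f_i$ is continuous on $[0,\infty)\times UC^n_\epsilon$ for some $\epsilon>0$. For each $i$ we assume the following.
\begin{enumerate}[(H1)]
\item There are $0<\un a_i<\ov a_i$ with $\un a_i\le a_i(t,u)\le\ov a_i$ for all $t,u$. We put $\kappa_i=\ov a_i/\un a_i$.
\item The derivative $\partial_ta_i$ is continuous, and there is a function $D_i$ such that $D_i(t)a_i^2(t,u)\le\partial_ta_i(t,u)$ for all $t,u$.
\item There are a positive function $\beta_i$ and a constant $r_i>0$ such that
$$\frac{b_i(t,u)-b_i(t,v)}{u-v}\ge\beta_i(t),\qquad\beta_i(t)+D_i(t)\ge r_i,\qquad t\ge0,\ u\ne v.$$
\item There are constants $c_{ijk},d_{ij}\ge0$ such that, for $t\ge0$ and $\phi,\psi\in BC$,
$$|f_i(t,\phi)-f_i(t,\psi)|\le\sum_{j=1}^n\Big[\sum_{k=1}^Qc_{ijk}|\phi_j-\psi_j|(-\tau_{ijk}(t))+d_{ij}\int_{-\infty}^0|\phi_j-\psi_j|\,d\eta_{ij}\Big].$$
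Here the $\eta_{ij}$ are probability measures on $(-\infty,0]$ with $\int\e^{-\vartheta s}d\eta_{ij}(s)<\infty$ for some $\vartheta>0$.
\item The delays $\tau_{ijk}\ge0$ are bounded $C^1$ functions, and $\tau_{ijk}'\le\mu_{ijk}$ for some $\mu_{ijk}\in[0,1)$.
\end{enumerate}
If $a_i$ does not depend on $t$, then (H2) holds with $D_i=0$. The \emph{coupling ratio} of \eqref{sys} is
$$\rho=\spr\mathcal R,\qquad\mathcal R=\Big[\frac1{r_i}\Big(\sum_kc_{ijk}+d_{ij}\Big)\Big]_{i,j=1}^n.$$

For $t_0\ge0$ and $\phi\in BC$ there is a solution $x(t,t_0,\phi)$ with $x_{t_0}=\phi$; see \cite{HK}. By (H1), (H3), (H4) and Gronwall's inequality, every such solution extends to all $t\ge t_0$.

\begin{definition}
System \eqref{sys} is globally exponentially stable if there are $C,\delta>0$ such that $|x(t,t_0,\phi)-x(t,t_0,\psi)|\le C\e^{-\delta(t-t_0)}\|\phi-\psi\|$ whenever $t\ge t_0\ge0$ and $\phi,\psi\in BC$.
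\end{definition}

For $\kappa>1$ and $p\ge1$, the generalized Kantorovich constant and the Specht ratio (see \cite{FMPS}) are
\begin{equation}\label{K}
K(\kappa,p)=\max_{s>0}\frac{1+\lambda(s-1)}{s^p},\quad\text{where }\lambda=\frac{\kappa^p-1}{\kappa-1},\qquad S(\kappa)=\frac{(\kappa-1)\kappa^{1/(\kappa-1)}}{\e\log\kappa}.
\end{equation}
Clearly $K(\kappa,1)=1$. For $p>1$, the quotient in \eqref{K} has a single critical point $s_p$, which is its maximum point. The quotient equals $1$ at $s=1$ and at $s=\kappa$, so $1<s_p<\kappa$. Explicitly,
\begin{equation}\label{Kexp}
s_p=\frac{p(\lambda-1)}{(p-1)\lambda},\qquad K(\kappa,p)=\frac{\lambda-1}{p-1}\,s_p^{-p},\qquad K(\kappa,2)=\frac{(\kappa+1)^2}{4\kappa}.
\end{equation}
It follows that
\begin{equation}\label{Kasy}
K(\kappa,p)\sim\frac{\kappa^p}{\e(\kappa-1)p}\quad\text{as }p\to\infty.
\end{equation}
For $\mu\in(0,1)$ we define
\begin{equation}\label{Gamma}
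m=\frac1{1-\mu},\qquad\Gamma=\Gamma(\kappa,\mu)=\inf_{p\ge1}\big(mK(\kappa,p)\big)^{1/p}.
\end{equation}

\begin{lemma}\label{const}
Let $\kappa>1$ and $\mu\in(0,1)$.
\begin{enumerate}[(i)]
\item The infimum in \eqref{Gamma} is attained, $1<\Gamma<\kappa$, and $\Gamma\le m$. Moreover, $\Gamma\to\kappa$ as $\mu\to1$.
\item There are $p\ge1$ and $\theta\in(0,1)$ such that the numbers
\begin{equation}\label{sZq}
s=1-\theta+\theta\kappa,\qquad Z=1-\theta+\theta\kappa^p,\qquad q=\theta\kappa^p/Z
\end{equation}
satisfy $mZ=(s\Gamma)^p$ and $\kappa^q\ge s\Gamma$. The last inequality is an equality if $p>1$.
\item $\Gamma=m$ if and only if $m\le S(\kappa)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\varphi(p)=p^{-1}\log(mK(\kappa,p))$. By \eqref{Kexp}, $s_p$ extends smoothly to $p=1$, with $s_1=\kappa\log\kappa/(\kappa-1)\in(1,\kappa)$. Let $\theta_p=(s_p-1)/(\kappa-1)$, and let $Z_p,q_p$ be given by \eqref{sZq} with $\theta=\theta_p$. For every $p\ge1$, the number $\theta_p$ is an interior maximum point in
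\begin{equation}\label{logK}
\log K(\kappa,p)=\max_{0\le\theta\le1}\big[\log(1-\theta+\theta\kappa^p)-p\log(1-\theta+\theta\kappa)\big].
\end{equation}
Hence $K$ is smooth in $p\in[1,\infty)$, and the chain rule gives
\begin{equation}\label{der}
\partial_p\log K(\kappa,p)=q_p\log\kappa-\log s_p,\qquad p\varphi'(p)=q_p\log\kappa-\log s_p-\varphi(p).
\end{equation}

(i) By \eqref{Kasy}, $\varphi(p)\to\log\kappa$, and $\varphi(p)<\log\kappa$ for large $p$. So the infimum is attained and $\Gamma<\kappa$. Since $K\ge1$ and $m>1$, we have $\Gamma>1$. The choice $p=1$ gives $\Gamma\le m$. Given $\varepsilon>0$, take $p_0$ with $K(\kappa,p)^{1/p}\ge\kappa-\varepsilon$ for $p\ge p_0$. Then $\Gamma\ge\min\{\kappa-\varepsilon,m^{1/p_0}\}$, which gives the limit.

(ii) Let $p$ minimize $\varphi$ and take $\theta=\theta_p$. Then $\Gamma^p=mZ/s^p$. Also $\varphi'(p)\ge0$, with equality if $p>1$. Now use \eqref{der}.

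(iii) We have $\Gamma=m$ if and only if $\log K(\kappa,p)\ge(p-1)\log m$ for all $p\ge1$. By \eqref{logK}, $\log K$ is a maximum of convex functions of $p$, and it vanishes at $p=1$. So the condition holds if and only if $\log m\le\partial_p\log K(\kappa,1)$. Since $q_1=\kappa/(\kappa-1)-1/\log\kappa$, formula \eqref{der} gives the known identity $\partial_p\log K(\kappa,1)=\log S(\kappa)$.
\end{proof}

\section{Global exponential stability}

We measure the distance between two solutions by the integral of $1/a_i$, as in \cite{EOS}. The small-gain scheme and the bound $(1-\mu)^{-1/p}$ for a delay acting on $L^p$ are standard; see \cite{B}. The new ingredient is that the amplification costs only $K(\kappa,p)^{1/p}$ in $L^p$. This comes from the following inequality.

\begin{lemma}\label{diss}
Let $\kappa>1$, $p\ge1$, and let $\lambda$ be as in \eqref{K}. If $u\ge0$ and $0\le v\le w\le\kappa v$, then
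$$\lambda v^{p-1}(u-w)\le K(\kappa,p)u^p-w^p,$$
where $v^0=1$.
\end{lemma}

\begin{proof}
The cases $p=1$ and $v=0$ are clear. Otherwise we may take $v=1$, by homogeneity. Convexity on $[1,\kappa]$ gives $w^p\le1+\lambda(w-1)$, and \eqref{K} gives $1+\lambda(u-1)\le K(\kappa,p)u^p$. Add the two inequalities.
\end{proof}

For $p\ge1$ we consider the matrix
\begin{equation}\label{Rp}
\mathcal R_p=\left[\frac{K(\kappa_i,p)^{1/p}}{r_i}\Big(\sum_k\frac{c_{ijk}}{(1-\mu_{ijk})^{1/p}}+d_{ij}\Big)\right]_{i,j=1}^n.
\end{equation}

\begin{theorem}\label{stab}
Assume (H1)--(H5). If $\spr\mathcal R_p<1$ for some $p\in[1,\infty)$, then \eqref{sys} is globally exponentially stable.
\end{theorem}

\begin{proof}
Let $x=x(\cdot,t_0,\phi)$, $y=x(\cdot,t_0,\psi)$ and $\Delta=\|\phi-\psi\|$. Put $w_i=|x_i-y_i|$ on $\R$. For $t\ge t_0$ put
\begin{align*}
v_i(t)&=\un a_i\left|\int_{y_i(t)}^{x_i(t)}\frac{dz}{a_i(t,z)}\right|,\\
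u_i(t)&=\frac1{r_i}\sum_j\Big[\sum_kc_{ijk}w_j(t-\tau_{ijk}(t))+d_{ij}\int_{-\infty}^0w_j(t+s)\,d\eta_{ij}(s)\Big].
\end{align*}
The function $v_i$ is locally Lipschitz, and $v_i\le w_i\le\kappa_iv_i$ by (H1). Where $x_i\ne y_i$, hypotheses (H2)--(H4) give
\begin{equation}\label{vprime}
v_i'\le\un a_i\big[-(\beta_i+D_i)w_i+r_iu_i\big]\le\nu_i(u_i-w_i),\qquad\nu_i:=\un a_ir_i.
\end{equation}
At a point $t>t_0$ where $x_i=y_i$ and $v_i'$ exists, we have $v_i'=w_i=0$. Thus \eqref{vprime} holds almost everywhere.

Take $0<\delta<\min\{\vartheta,\nu_1,\dots,\nu_n\}$. Let $U_i,V_i,W_i$ be the products of $u_i,v_i,w_i$ with $\e^{\delta(t-t_0)}$, and put $\chi_i=\nu_i/(\nu_i-\delta)$. Since $V_i\le W_i$,
$$V_i'\le(\nu_i-\delta)(\chi_iU_i-W_i).$$
Write $K_i=K(\kappa_i,p)$ and $\ell_i=(\kappa_i^p-1)/\big(p(\kappa_i-1)(\nu_i-\delta)\big)$. Lemma \ref{diss} yields $\ell_i(V_i^p)'\le K_i\chi_i^pU_i^p-W_i^p$. Therefore, for every $T>t_0$,
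\begin{equation}\label{energy}
\ell_iV_i(T)^p+\|W_i\|_{L^p(t_0,T)}^p\le K_i\chi_i^p\|U_i\|_{L^p(t_0,T)}^p+\ell_i\Delta^p.
\end{equation}

Let $X_j=\|W_j\|_{L^p(-\infty,T)}$. This is finite, because $\|W_j\|_{L^p(-\infty,t_0)}\le(p\delta)^{-1/p}\Delta$. By (H5) and a change of variables,
$$\int_{t_0}^TW_j(t-\tau_{ijk}(t))^p\,dt\le\frac{X_j^p}{1-\mu_{ijk}}.$$
Let $\ov\tau$ be a bound for the discrete delays. Minkowski's inequality gives
\begin{equation}\label{mink}
K_i^{1/p}\chi_i\|U_i\|_{L^p(t_0,T)}\le(\mathcal R_{p,\delta}X)_i,
\end{equation}
where
$$(\mathcal R_{p,\delta})_{ij}=\frac{K_i^{1/p}\chi_i}{r_i}\Big(\sum_k\frac{\e^{\delta\ov\tau}c_{ijk}}{(1-\mu_{ijk})^{1/p}}+d_{ij}\int_{-\infty}^0\e^{-\delta s}d\eta_{ij}(s)\Big).$$
By dominated convergence, $\mathcal R_{p,\delta}\to\mathcal R_p$ as $\delta\to0$. Fix $\delta$ with $\spr\mathcal R_{p,\delta}<1$.

From \eqref{energy} and \eqref{mink} we get $X_i\le(\mathcal R_{p,\delta}X)_i+C_1\Delta$. The matrix $(I-\mathcal R_{p,\delta})^{-1}$ is nonnegative, so $|X|\le C_2\Delta$. Using \eqref{mink} and \eqref{energy} again, we obtain $V_i(T)\le C_3\Delta$. None of these constants depends on $t_0,T,\phi,\psi$. Hence $w_i(T)\le\kappa_iC_3\e^{-\delta(T-t_0)}\Delta$.
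\end{proof}

\begin{corollary}\label{unif}
Assume (H1)--(H5), with $\kappa_i\le\kappa$ and $\mu_{ijk}\le\mu\in(0,1)$. If $\rho\,\Gamma(\kappa,\mu)<1$, then \eqref{sys} is globally exponentially stable.
\end{corollary}

\begin{proof}
Enlarging $\ov a_i$ and $\mu_{ijk}$, we may assume that $\kappa_i=\kappa$ and $\mu_{ijk}=\mu$. If $p$ attains the minimum in \eqref{Gamma}, then $0\le\mathcal R_p\le\Gamma\mathcal R$ entrywise.
\end{proof}

A periodic solution now follows by the usual argument (compare \cite{ZC}).

\begin{corollary}\label{per}
Under the hypotheses of Theorem \ref{stab} or Corollary \ref{unif}, suppose that $a_i,b_i,f_i$ are $\omega$-periodic in $t$. Then \eqref{sys} has a unique $\omega$-periodic solution, and it is globally exponentially stable.
\end{corollary}

\begin{proof}
Both $x=x(\cdot,0,0)$ and $x(\cdot+\omega)$ are solutions with bounded initial data. Hence $|x(t+\omega)-x(t)|=O(\e^{-\delta t})$. So $x$ is bounded, and $x(\cdot+k\omega)$ converges locally uniformly to an $\omega$-periodic function as $k\to\infty$. By (H4) and dominated convergence, the limit satisfies the integral form of \eqref{sys}. Uniqueness follows from stability.
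\end{proof}

\section{Existence of several periodic solutions}

In this section we show that the constant in Corollary \ref{unif} is optimal. Consider the ring
\begin{equation}\label{ring}
x_i'(t)=a(x_i(t))\big[-\beta_ix_i(t)+\rho\beta_ix_{i-1}(t-\tau_i(t))+I_i(t)\big],\quad i=1,\dots,n,
\end{equation}
where $x_0$ means $x_n$ and the $\beta_i$ are positive constants. Here $\mathcal R$ is $\rho$ times a permutation matrix, so the coupling ratio is $\rho$.

\begin{theorem}\label{main}
Let $\kappa>1$ and $\mu\in(0,1)$. There is $c=c(\kappa,\mu)>0$ with the following property. Let $a:\R\to\R$ be continuous, with $\inf a>0$ and $\sup a=\kappa\inf a$. Let $\omega>0$, and let $n\ge2$ and $\rho\in(0,1)$ satisfy
\begin{equation}\label{size}
c\,n^{-3/2}\big(\rho\,\Gamma(\kappa,\mu)\big)^n>1.
\end{equation}
Then there are constants $\beta_i>0$, continuous $\omega$-periodic inputs $I_i$, and $\omega$-periodic trigonometric polynomials $\tau_i$ with
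$$0<\tau_i<2\omega,\qquad|\tau_i'|\le\mu,$$
such that \eqref{ring} has at least three $\omega$-periodic solutions. In particular, if $1/\Gamma<\rho<1$, such rings exist for all large $n$.
\end{theorem}

Rescaling $t$, $\beta_i$ and $I_i$, we assume from now on that $\omega=1$, $\inf a=1$ and $\sup a=\kappa$.

The proof follows a small perturbation around the ring. Each delay stretches, by the factor $m$, a set of times on which the perturbation is large. The next neuron works on a faster time scale and splits every value of the perturbation into a higher and a lower one. The logarithms of these values then behave like a branching random walk, and $\log\Gamma$ has the form of the classical speed of its rightmost particle \cite{Bi}. A last, slow neuron averages the result and closes the loop. From probability we borrow exponential tilting and the cyclic shift argument of \cite{Sp}; both are carried out below.

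Let $L^1$ be the space of $1$-periodic locally integrable functions, with $\av u=\int_0^1u$ and $\|u\|_1=\av{|u|}$. Let $\mathcal G$ be the set of Lipschitz maps $\gamma:\R\to\R$ such that $\gamma(t)-t$ is $1$-periodic, $|\gamma(t)-t|\le1/2$, and $|\gamma'-1|\le\mu$ almost everywhere. Then
\begin{equation}\label{comp}
\|u\circ\gamma\|_1\le m\|u\|_1,\qquad u\in L^1,\ \gamma\in\mathcal G.
\end{equation}
Let $\beta>0$, and let $\alpha$ be measurable and $1$-periodic with values in $[1,\kappa]$. For $u\in L^1$, the equation $v'=\beta(u-\alpha v)$ has the unique $1$-periodic solution
\begin{equation}\label{green}
v(t)=\frac{\beta}{1-\e^{-\beta\av\alpha}}\int_{t-1}^t\exp\Big(-\beta\int_r^t\alpha\Big)u(r)\,dr.
\end{equation}
We define $\F_{\alpha,\beta}u=\alpha v$.

\begin{lemma}\label{filter}
\begin{enumerate}[(i)]
\item We have $\|\F_{\alpha,\beta}u\|_1\le\|u\|_1$. If $u\ge0$, then
$$\F_{\alpha,\beta}u\ge\frac{\beta\av u}{\e^{\beta\av\alpha}-1}\,\alpha.$$
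\item For fixed $\beta$ and $u$, the map $\alpha\mapsto\F_{\alpha,\beta}u$ is continuous in the $L^1$ norm.
\item Let $s\in[1,\kappa]$. Suppose that the $1$-periodic functions $\alpha_M$, with values in $[1,\kappa]$, satisfy $\big|\int_0^t(s-\alpha_M)\big|\le\kappa/M$ for all $t\in\R$. Then, for every $u\in L^1$,
$$\big\|\F_{\alpha_M,\sqrt M}\,u-u\alpha_M/s\big\|_1\to0\quad\text{as }M\to\infty.$$
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The lower bound follows from \eqref{green}, and it shows that $\F_{\alpha,\beta}$ is a positive operator. Integrating the equation over a period gives $\av{\F_{\alpha,\beta}u}=\av u$. These two facts imply the norm bound.

(ii) If $v$ is given by \eqref{green}, then $\F_{\tilde\alpha,\beta}\big(u+(\tilde\alpha-\alpha)v\big)=\tilde\alpha v$. By (i),
$$\|\F_{\tilde\alpha,\beta}u-\F_{\alpha,\beta}u\|_1\le2\|\tilde\alpha-\alpha\|_1\max|v|.$$

(iii) The operators involved are uniformly bounded on $L^1$, so we may assume $u\in C^1$. The function $B(t)=\int_0^t(s-\alpha_M)$ is bounded, hence periodic. Put $\beta=\sqrt M$ and $v=u(1+\beta B)/s$. Then
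$$\frac{v'}\beta+\alpha_Mv=u+R,\qquad R=\frac{u'(1+\beta B)}{s\beta}+\frac{\alpha_Mu\beta B}{s}=O(M^{-1/2})$$
uniformly in $t$. So $\F_{\alpha_M,\beta}(u+R)=\alpha_Mv=u\alpha_M/s+O(M^{-1/2})$, and (i) completes the proof.
\end{proof}

The linearized passage through successive neurons is described by the recursion
\begin{equation}\label{chain}
w_k=\F_{\alpha_k,\beta_k}(w_{k-1}\circ\gamma_k),\qquad k=1,2,\dots
\end{equation}
The next lemma is the main step.

\begin{lemma}\label{cascade}
There is $c_0=c_0(\kappa,\mu)>0$ such that, for every $N\ge1$, one can choose $\beta_k>0$, $\gamma_k\in\mathcal G$, and $1$-periodic step functions $\alpha_k$ with values in $\{1,\kappa\}$, $1\le k\le N$, so that \eqref{chain} with $w_0=1$ gives
\begin{equation}\label{growth}
\av{w_N}>c_0N^{-3/2}\Gamma^N.
\end{equation}
\end{lemma}

\begin{proof}
Take $p,\theta,s,Z,q$ from Lemma \ref{const}(ii). For a word $\sigma\in\{0,1\}^k$ with $j$ ones, put
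$$P(\sigma)=\theta^j(1-\theta)^{k-j},\qquad H(\sigma)=\kappa^js^{-k}.$$
Call $\sigma$ \emph{admissible} if $H(\sigma_1\dots\sigma_l)\ge\Gamma^l$ for every $l\le k$. Let $\mathcal W_k$ be the set of admissible words of length $k$. Then
\begin{equation}\label{markov}
\sum_{\sigma\in\mathcal W_k}P(\sigma)\le\Gamma^{-pk}\sum_{\sigma\in\{0,1\}^k}P(\sigma)H(\sigma)^p=\Big(\frac{Z}{(s\Gamma)^p}\Big)^k=m^{-k}.
\end{equation}

\emph{Step 1: the construction.} Fix $\varepsilon>0$. We choose $\alpha_k,\beta_k,\gamma_k$ by induction on $k$. At the same time we construct a periodic step function $z_k\ge0$ and pairwise disjoint sets $E_\sigma\subset[0,1)$, $\sigma\in\mathcal W_k$. Each $E_\sigma$ is a finite union of half-open intervals, and
\begin{equation}\label{ind}
z_k=H(\sigma)\text{ on }E_\sigma,\qquad|E_\sigma|=\frac{m^kP(\sigma)}{2m},\qquad\|w_k-z_k\|_1\le\varepsilon km^k.
\end{equation}
For $k=0$, take $z_0=1$ and assign $[0,1/(2m))$ to the empty word.

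Suppose that \eqref{ind} holds for $k$. Let $E$ be the union of the sets $E_\sigma$ and let $\ell=|E|$. By \eqref{markov}, $\ell\le1/(2m)$. Let $h$ be the piecewise linear homeomorphism of $[0,1]$ with slope $m$ on $E$ and slope $(1-m\ell)/(1-\ell)$ elsewhere. Extend it by $h(t+1)=h(t)+1$, and put $\gamma_{k+1}=h^{-1}$. The slopes of $\gamma_{k+1}$ are $1-\mu$ and
$$\frac{1-\ell}{1-m\ell}\in\Big[1,2-\frac1m\Big]=[1,1+\mu].$$
Since $\gamma_{k+1}$ fixes the integers, it belongs to $\mathcal G$. The step function $u=z_k\circ\gamma_{k+1}$ equals $H(\sigma)$ on $h(E_\sigma)$, a set of measure $m|E_\sigma|$.

Partition $[0,1)$ into finitely many intervals so that each $h(E_\sigma)$ is a union of some of them. Cut each interval into $M$ equal cells. Let $\alpha_{k+1}$ be $\kappa$ on the first fraction $\theta$ of each cell and $1$ on the rest. Its mean on every cell is $s$, so the hypothesis of Lemma \ref{filter}(iii) holds. Put $\beta_{k+1}=\sqrt M$ and $z_{k+1}=u\alpha_{k+1}/s$, where $M$ is so large that $\|\F_{\alpha_{k+1},\beta_{k+1}}u-z_{k+1}\|_1\le\varepsilon$. By \eqref{comp} and Lemma \ref{filter}(i),
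$$\|w_{k+1}-z_{k+1}\|_1\le m\|w_k-z_k\|_1+\varepsilon\le\varepsilon(k+1)m^{k+1}.$$
Finally, define
$$E_{\sigma1}=h(E_\sigma)\cap\{\alpha_{k+1}=\kappa\},\qquad E_{\sigma0}=h(E_\sigma)\cap\{\alpha_{k+1}=1\},$$
and keep the sets whose words are admissible. Their measures are $\theta m|E_\sigma|$ and $(1-\theta)m|E_\sigma|$, so \eqref{ind} holds for $k+1$.

At the end of the induction we have
\begin{equation}\label{mean}
\av{w_N}\ge\frac1{2m}\sum_{\sigma\in\mathcal W_N}m^NP(\sigma)H(\sigma)-\varepsilon Nm^N.
\end{equation}

\emph{Step 2: counting admissible words.} Let $J=\lceil qN\rceil$, and let $\sigma\in\{0,1\}^N$ have $J$ ones. By Lemma \ref{const}(ii), $H(\sigma)\ge\Gamma^N$, and $H(\sigma)\le\kappa\Gamma^N$ if $p>1$. In all cases, $H(\sigma)^{p-1}\le(\kappa\Gamma^N)^{p-1}$. Moreover,
$$m^NP(\sigma)H(\sigma)^p=\Big(\frac{mZ}{s^p}\Big)^Nq^J(1-q)^{N-J}=\Gamma^{pN}q^J(1-q)^{N-J}.$$
Consequently,
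$$m^NP(\sigma)H(\sigma)\ge\kappa^{1-p}\,\Gamma^Nq^J(1-q)^{N-J}.$$

The numbers $\sigma_l\log\kappa-\log(s\Gamma)$, $1\le l\le N$, have a nonnegative sum. Shift $\sigma$ cyclically so that it starts just after an index in $\{0,\dots,N-1\}$ where their partial sum is smallest. All partial sums of the shifted word are nonnegative, so it is admissible. Each word is a cyclic shift of at most $N$ words. Hence at least $\binom NJ/N$ admissible words have $J$ ones.

By Stirling's formula, there is $c_1=c_1(q)>0$ such that $\binom NJq^J(1-q)^{N-J}\ge c_1N^{-1/2}$ for all $N\ge1$. So the sum in \eqref{mean} is at least $c_1\kappa^{1-p}N^{-3/2}\Gamma^N$. For small $\varepsilon$ we obtain \eqref{growth} with $c_0=c_1\kappa^{1-p}/(4m)$.
\end{proof}

We pass to the nonlinear ring by the classical method of lower and upper solutions \cite{A}.

\begin{lemma}\label{three}
Let $n\ge1$ and $\rho\in(0,1)$. For $1\le i\le n$, let $\beta_i>0$, let $\gamma_i\in\mathcal G$, let $\xi_i$ be a $1$-periodic $C^1$ function, and put $\alpha_i=a\circ\xi_i$. Suppose that, for some positive continuous $1$-periodic $w_0$, the recursion \eqref{chain} gives $\rho^nw_n>w_0$ everywhere. Define
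\begin{equation}\label{inputs}
\tau_i(t)=1+t-\gamma_i(t),\qquad I_i=\frac{\xi_i'}{\alpha_i}+\beta_i\xi_i-\rho\beta_i\,\xi_{i-1}\circ\gamma_i,
\end{equation}
where $\xi_0=\xi_n$. Then \eqref{ring} has three $1$-periodic solutions $x^-<\xi<x^+$.
\end{lemma}

\begin{proof}
Let $A(x)=\int_0^xdu/a(u)$ and $\Psi=A^{-1}$. Then $\Psi$ is $C^1$, and $\Psi'=a\circ\Psi$ takes values in $[1,\kappa]$. A $1$-periodic function $x$ solves \eqref{ring} if and only if $y_i=A(x_i)$ satisfies $y'=\mathcal N(y)$, where
$$\mathcal N_i(y)=-\beta_i\Psi(y_i)+\rho\beta_i\Psi(y_{i-1}\circ\gamma_i)+I_i,\qquad y_0=y_n.$$
By \eqref{inputs}, $y_i^*=A(\xi_i)$ is a solution. Call a $1$-periodic $C^1$ function $y$ a lower solution if $y'\le\mathcal N(y)$, and an upper solution if $y'\ge\mathcal N(y)$.

Choose $\rho_0\in(0,\rho)$ with $\rho_0^nw_n\ge w_0$, and put $v_i=\rho_0^iw_i/\alpha_i$ for $1\le i\le n$. These functions are positive, periodic and $C^1$. With the convention $\alpha_0v_0=\alpha_nv_n$,
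$$v_i'=\beta_i\big(\rho_0^iw_{i-1}\circ\gamma_i-\alpha_iv_i\big)<\beta_i\big(\rho\,(\alpha_{i-1}v_{i-1})\circ\gamma_i-\alpha_iv_i\big).$$
Also $\Psi(y_i^*\pm\varepsilon v_i)=\xi_i\pm\varepsilon\alpha_iv_i+o(\varepsilon)$ uniformly in $t$. So, for small $\varepsilon>0$, $y^*+\varepsilon v$ is a lower solution and $y^*-\varepsilon v$ is an upper solution.

Since $\rho<1$, for large $R$ the constant vector with entries $A(R)$ is an upper solution lying above $y^*+\varepsilon v$. Likewise, the constant vector with entries $A(-R)$ is a lower solution lying below $y^*-\varepsilon v$.

It remains to find a solution between any lower solution $\un y$ and any upper solution $\ov y\ge\un y$. For continuous periodic $y$, let $\mathcal Ty$ be the periodic solution $z$ of
$$z_i'+\kappa\beta_iz_i=\kappa\beta_iy_i+\mathcal N_i(y).$$
Since $0<\Psi'\le\kappa$, the operator $\mathcal T$ preserves order. Moreover, $\un y\le\mathcal T\un y$ and $\mathcal T\ov y\le\ov y$. The iterates $\mathcal T^k\un y$ are nondecreasing in $k$, lie below $\ov y$, and have uniformly bounded derivatives. They therefore converge uniformly to a fixed point of $\mathcal T$, which is a solution. Applying this to the two pairs above gives $x^+$ and $x^-$.
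\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Lemma \ref{cascade} with $N=n-1$. We first smooth the data, keeping the $\beta_k$ fixed.

Choose points where $a$ is close to $1$ and close to $\kappa$, and form the step function that takes these two points as values on $\{\alpha_k=1\}$ and $\{\alpha_k=\kappa\}$, respectively. Its Fej\'er means converge almost everywhere. By bounded convergence, there are trigonometric polynomials $\xi_k$ with $a\circ\xi_k$ arbitrarily close to $\alpha_k$ in $L^1$.

Replace also $\gamma_k(t)-t$ by its Fej\'er means. The resulting maps belong to $\mathcal G$ and converge uniformly to $\gamma_k$. By \eqref{comp} and the density of continuous functions, the corresponding composition operators converge strongly on $L^1$.

Together with Lemma \ref{filter}(i) and (ii), this shows that each of the finitely many operators in \eqref{chain} is approximated strongly, with uniformly bounded norms. Hence the strict inequality \eqref{growth} persists. We may thus assume that $\alpha_k=a\circ\xi_k$, and that $\xi_k$ and $\gamma_k(t)-t$ are trigonometric polynomials.

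For the last neuron take $\xi_n=0$, $\alpha_n=a(0)$, $\beta_n=1$ and $\gamma_n(t)=t$. By Lemma \ref{filter}(i),
$$w_n\ge\e^{-\kappa}\av{w_{n-1}}\ge c\,n^{-3/2}\Gamma^n,\qquad c:=c_0\e^{-\kappa}/\Gamma.$$
Condition \eqref{size} now gives $\rho^nw_n>1=w_0$, and Lemma \ref{three} applies. The delays in \eqref{inputs} satisfy $1/2\le\tau_i\le3/2$ and $|\tau_i'|\le\mu$.
\end{proof}

We can now state the exact threshold. Consider the systems \eqref{sys} with $n$ neurons that satisfy (H1)--(H5) with $\kappa_i\le\kappa$ and $\mu_{ijk}\le\mu$. Let $\rho_n(\kappa,\mu)$ be the infimum of the coupling ratios of those that are not globally exponentially stable.

\begin{corollary}\label{thr}
For fixed $\kappa>1$ and $\mu\in(0,1)$,
$$\frac1{\Gamma(\kappa,\mu)}\le\rho_n(\kappa,\mu)\le\frac1{\Gamma(\kappa,\mu)}+O\Big(\frac{\log n}{n}\Big).$$
The lower bound holds for every $n$, so $\inf_n\rho_n(\kappa,\mu)=1/\Gamma(\kappa,\mu)$. This number exceeds $1/\kappa$, and it equals $1-\mu$ if and only if $\mu\le1-1/S(\kappa)$.
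\end{corollary}

\begin{proof}
The lower bound is Corollary \ref{unif}. A system with two distinct periodic solutions of the same period is not globally exponentially stable. For large $n$ we have $(n^{3/2}/c)^{1/n}/\Gamma<1$, so Theorem \ref{main} gives $\rho_n\le(n^{3/2}/c)^{1/n}/\Gamma$. The last assertion follows from Lemma \ref{const}.
\end{proof}

\section{Applications to Cohen-Grossberg neural network models}

Consider the high-order model of \cite{EOS},
\begin{equation}\label{high}
x_i'(t)=a_i(t,x_i(t))\big[-b_i(t,x_i(t))+F_i(Y_i(t))+G_i(\widetilde Y_i(t))+I_i(t)\big],
\end{equation}
where $Y_i$ and $\widetilde Y_i$ are the finite sums
\begin{align*}
Y_i(t)&=\sum_{j,l,k}c_{ijlk}(t)\,h_{ijlk}\big(x_j(t-\tau_{ijk}(t)),\,x_l(t-\tilde\tau_{ilk}(t))\big),\\
\widetilde Y_i(t)&=\sum_{j,l,k}d_{ijlk}(t)\,f_{ijlk}\Big(\int_{-\infty}^0g_{ijk}(x_j(t+s))\,d\eta_{ijk}(s),\int_{-\infty}^0\tilde g_{ilk}(x_l(t+s))\,d\tilde\eta_{ilk}(s)\Big).
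\end{align*}
We assume the following.
\begin{description}
\item[(H4*)] The functions $I_i,c_{ijlk},d_{ijlk}$ are continuous, with $|c_{ijlk}(t)|\le\ov c_{ijlk}$ and $|d_{ijlk}(t)|\le\ov d_{ijlk}$. The functions $F_i,G_i,g_{ijk},\tilde g_{ijk},h_{ijlk},f_{ijlk}$ are Lipschitz. The $\eta_{ijk},\tilde\eta_{ijk}$ are probability measures with an exponential moment, as in (H4).
\item[(H5*)] The delays $\tau_{ijk},\tilde\tau_{ijk}\ge0$ are bounded $C^1$ functions with derivative at most $\mu\in[0,1)$.
\end{description}
Write $L(\cdot)$ for a Lipschitz constant, and $L_1(\cdot),L_2(\cdot)$ for Lipschitz constants in the first and second variables. Define
\begin{align*}
\mathcal C_{ij}&=L(F_i)\sum_{l,k}\big[\ov c_{ijlk}L_1(h_{ijlk})+\ov c_{iljk}L_2(h_{iljk})\big],\\
\mathcal D_{ij}&=L(G_i)\sum_{l,k}\big[\ov d_{ijlk}L_1(f_{ijlk})L(g_{ijk})+\ov d_{iljk}L_2(f_{iljk})L(\tilde g_{ijk})\big],\\
\mathcal M_p&=\diag\big(r_iK(\kappa_i,p)^{-1/p}\big)-(1-\mu)^{-1/p}\,\mathcal C-\mathcal D.
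\end{align*}

\begin{corollary}\label{Mp}
Assume (H1)--(H3), (H4*) and (H5*). If $\mathcal M_p$ is a non-singular M-matrix for some $p\in[1,\infty)$, then \eqref{high} is globally exponentially stable. If the model is also $\omega$-periodic, it has a unique $\omega$-periodic solution.
\end{corollary}

\begin{proof}
The model has the form \eqref{sys} for small $\epsilon$. By the triangle inequality, (H4) holds with discrete coefficients adding up to $\mathcal C_{ij}$ and with $d_{ij}=\mathcal D_{ij}$. The measure $\eta_{ij}$ is a convex combination of the $\eta_{ijk}$ and $\tilde\eta_{ijk}$. The M-matrix condition is equivalent to $\spr\mathcal R_p<1$. Apply Theorem \ref{stab} and Corollary \ref{per}.
\end{proof}

\begin{remark}
By \eqref{Kasy}, $\mathcal M_p$ tends to $\mathcal M_\infty=\diag(r_i/\kappa_i)-\mathcal C-\mathcal D$ as $p\to\infty$. The matrix in the M-matrix criterion of \cite[Corollary 5.5]{EOS} is $\diag(\ov a_i)\mathcal M_\infty$. Thus, for delays satisfying (H5*), Corollary \ref{Mp} contains that criterion. Section 6 shows that the inclusion is strict. On the other hand, \cite{EOS} allows delays that are merely continuous, and it also gives conditions that are pointwise in time. Those cases are not contained in Theorem \ref{stab}.
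\end{remark}

\begin{remark}
Let $\un A=\diag(\un a_i)$ and $\ov A=\diag(\ov a_i)$. For time-independent bounds and the best choice of weights, the condition of \cite[Theorem 5.1]{EOS} is $\spr(\un A^{-1}\ov A\mathcal R)<1$. The conditions of \cite{O,EOS2} become $\spr(\un A^{-1}\mathcal R\ov A)<1$. These two matrices are similar, and both conditions read $\rho\kappa<1$ when all $\kappa_i=\kappa$. By Lemma \ref{const}(i) and Corollary \ref{thr}, the factor $\kappa$ can be lowered for each fixed $\mu<1$, but no smaller factor works for all $\mu<1$ and all $n$.
\end{remark}

\begin{remark}
Since $\rho<1$, the rings in Theorem \ref{main} satisfy the hypotheses of the existence result \cite[Theorem 4.2]{EOS}. The periodic solution given by that result therefore need not be unique, however small $\kappa-1>0$ and $\mu>0$ are. Our construction uses the freedom to choose the rates $\beta_i$ and the inputs. It does not determine the threshold when these are subject to further restrictions, such as $\beta_1=\dots=\beta_n$.
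\end{remark}

\section{Numerical Examples}

Let $\kappa=3$, which is the ratio of the amplification function $2+\cos u$ used in the example of \cite{EOS}. Then $1/\kappa\approx0.333$ and $1-1/S(3)\approx0.138$. Evaluating \eqref{Gamma} gives the following rounded values.
$$
\begin{array}{l|cccc}
\mu&0.1&1/2&2/3&0.9\\\hline
1-\mu&0.900&0.500&0.333&0.100\\
1/\Gamma(3,\mu)&0.900&0.615&0.528&0.399\\
\text{best }p&1&2.3&3.1&6.3
\end{array}
$$

\textbf{Example 6.1.} The $2\pi$-periodic system
\begin{align*}
x_1'(t)&=\big(2+\cos x_1(t)\big)\Big[-x_1(t)+\tfrac35\tanh\big(x_2(t-1-\tfrac12\sin t)\big)+\cos t\Big],\\
x_2'(t)&=\big(2+\sin x_2(t)\big)\Big[-2x_2(t)+\tfrac65\arctan\big(x_1(t-1-\tfrac12\cos t)\big)+\sin t\Big]
\end{align*}
has $\kappa_1=\kappa_2=3$, $\mu=1/2$ and $\rho=3/5$. Neither $\rho\kappa<1$ nor $\rho<1-\mu$ holds. However, $K(3,2)=4/3$, so
$$\spr\mathcal R_2=\frac35\sqrt{\frac83}=\sqrt{\frac{24}{25}}<1.$$
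By Corollary \ref{per}, the system has a globally exponentially stable $2\pi$-periodic solution.

\textbf{Example 6.2.} Farther above the threshold, a single neuron can already have several periodic solutions. In \eqref{ring} take $n=1$ and
$$a(u)=\max\{1,\min\{3,2+u\}\},\qquad\beta_1=\frac1{20},\qquad\rho=\frac{19}{20},\qquad\tau_1(t)=1+\frac{\sin2\pi t}{4\pi}.$$
Again $\kappa=3$ and $\mu=1/2$. Let $I_1$ be given by \eqref{inputs} with $\xi_1(t)=\cos2\pi t$ and $\gamma_1(t)=t-\sin(2\pi t)/(4\pi)$. Then $\alpha_1(t)=2+\cos2\pi t$ and $\av{\alpha_1}=2$. In terms of the Bessel function $J_1$,
$$\av{\alpha_1\circ\gamma_1}=2+J_1(1/2)>2+\frac14-\frac1{128}>2.24.$$
With $w_0=\alpha_1$, Lemma \ref{filter}(i) gives
$$\frac{\rho w_1}{w_0}\ge\frac{19}{20}\cdot\frac{2.24}{20(\e^{1/10}-1)}>1.$$
By Lemma \ref{three}, this equation has at least three $1$-periodic solutions.

\begin{thebibliography}{99}

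\bibitem{A} H. Amann, Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces, SIAM Rev. 18 (1976), 620--709.

\bibitem{Bi} J. D. Biggins, Chernoff's theorem in the branching random walk, J. Appl. Probab. 14 (1977), 630--636.

\bibitem{B} C. Briat, Stability and performance analysis of linear positive systems with delays using input-output methods, arXiv:1703.00405.

\bibitem{CG} M. A. Cohen and S. Grossberg, Absolute stability of global pattern formation and parallel memory storage by competitive neural networks, IEEE Trans. Syst. Man Cybern. 13 (1983), 815--826.

\bibitem{EOS} A. Elmwafy, J. J. Oliveira and C. M. Silva, Generalized non-autonomous Cohen-Grossberg neural network model, arXiv:2309.10824.

\bibitem{EOS2} A. Elmwafy, J. J. Oliveira and C. M. Silva, Convergence of asymptotic systems in Cohen-Grossberg neural network models with unbounded delays, arXiv:2410.15867.

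\bibitem{FMPS} T. Furuta, J. Mi\'ci\'c Hot, J. Pe\v{c}ari\'c and Y. Seo, Mond-Pe\v{c}ari\'c Method in Operator Inequalities, Element, Zagreb, 2005.

\bibitem{HK} J. K. Hale and J. Kato, Phase space for retarded equations with infinite delay, Funkcial. Ekvac. 21 (1978), 11--41.

\bibitem{O} J. J. Oliveira, Global exponential stability of nonautonomous neural network models with unbounded delays, Neural Networks 96 (2017), 71--79.

\bibitem{Sp} F. Spitzer, A combinatorial lemma and its application to probability theory, Trans. Amer. Math. Soc. 82 (1956), 323--339.

\bibitem{ZC} Y. Zheng and T. Chen, Global exponential stability of delayed periodic dynamical systems, arXiv:0707.2414.

\end{thebibliography}

\end{document}
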